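\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\e}{\mathbf e}

\title{Hard-Constrained Neural Residual Iteration for Obstacle Problems:\\
Obstructions and Global Convergence with Graded Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural Residual Iteration (NeRI) enforces an obstacle constraint through the ansatz $u=\psi+\N_\theta^2$. Hinterm\"uller and Ning left open whether this iteration converges. We show that it does not: for a linear symmetric problem, wide networks retain a spurious zero forever, with probability arbitrarily close to one. Sums of squares with any prescribed finite set of weights do not suffice either, since they admit attracting limit cycles for convection--diffusion operators. We then prove that geometrically graded weights restore convergence, without changing the update rule. For every Lipschitz, strongly monotone operator and every invertible initialization of the output blocks, the time-averaged error satisfies a Falk-type estimate with an explicit optimization error. For two-layer networks with all parameters trained, finite step sizes, and Monte Carlo residuals, the averaged squared $H^1$-error relative to the exact solution tends to zero. Every iterate is feasible. No energy functional, additional regularity of the solution, or strict complementarity is needed.
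\end{abstract}

\noindent\textbf{Keywords}: neural residual iteration, variational inequalities, hard constraints, sums of squares, global convergence

\section{Introduction}

Obstacle problems are the basic example of elliptic variational inequalities (VIs) \cite{KS}. Their conforming discretization is well understood, since Falk's estimate \cite{Falk} reduces the error of the discrete solution to a question of approximation. For a neural method, one must also show that training finds a good approximation. This is particularly difficult for nonsymmetric operators, where no energy decreases along the iteration.

Neural solvers for VIs have been built on energies and penalties \cite{ZHH}, gap functions \cite{AHKLS}, and certified residuals \cite{Dam}. Hinterm\"uller and Ning \cite{NeRI} introduced Neural Residual Iteration (NeRI), which pairs the frozen weak residual with the network and takes one gradient step. For equations, they proved finite-time error bounds in the lazy-training regime. For obstacle problems, they used the feasible ansatz $\psi+\N_\theta^2$ from \cite{CNP} and observed that it often performs better than a penalty. Its convergence is posed as an open problem in \cite[Sections~4.2 and~7]{NeRI}.

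Existing analyses of residual-driven training concern unconstrained problems. Cohen, Jiang, and Sirignano \cite{CJS} treat monotone equations in the infinite-width kernel limit, and Settai, Kozuno, and Ito \cite{SKI} treat noisy mean-field temporal-difference learning when entropic relaxation dominates. The kernel arguments use that the trial function is asymptotically affine in its parameters, a property which the square destroys at every width. For nonlinear parameterizations, divergence and cycling are known to occur \cite{TVR,BB,MPV}. To our knowledge, no convergence theorem is available for the training of a constraint-preserving network on a nonsymmetric elliptic VI.

In this work, we answer the question of \cite{NeRI} in the negative and give a parameterization for which the answer is positive. We consider weighted sums of squared network outputs and prove three results.
\begin{enumerate}
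\item A single square fails with probability arbitrarily close to one, for the wide two-layer networks analyzed in \cite{NeRI} (Theorem~\ref{thm:one}).
\item For every finite set of weights, and any number of squares, NeRI on affine features has an attracting limit cycle for some convection--diffusion problem. The relative error stays close to one, although the solution is exactly representable (Theorem~\ref{thm:cycle}).
\item If the weights form a fine geometric sequence, NeRI satisfies a global error estimate for every Lipschitz, strongly monotone operator (Theorem~\ref{thm:flow}). For two-layer networks, the fully discrete stochastic iteration converges on average to the exact solution as the width and training time grow. The number of outputs need only exceed the hidden width by a polylogarithmic factor (Theorem~\ref{thm:sgd}).
\end{enumerate}

The analysis draws on ideas from several sources. Sums of squares of features were studied as models for nonnegative functions in \cite{MBR}. Monotone VIs on semidefinite matrices can be solved by mirror descent with matrix exponentials \cite{MYF}. NeRI instead updates Burer--Monteiro factors \cite{BM}, and the resulting multiplicative dynamics are those of Oja's rule. At a fixed step size, this rule can have linear regret, as conjectured in \cite{Garber} and proved in \cite{OjaLower} by means of elliptic matrix products. With a randomly drawn real step size, it has nearly optimal regret against an oblivious adversary \cite{OjaRandom}. The principle that a spread of real step sizes repairs Oja's rule is therefore not ours. We claim no priority for Lemma~\ref{lem:growth}, which expresses this principle. Our proof adapts the complex interpolation behind the multivariate Golden--Thompson inequality \cite{SBT}.

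In NeRI, however, the matrices are generated by the iterates themselves. Guarantees against an oblivious adversary do not apply, and a bad prescribed matrix sequence need not come from a monotone operator. We therefore prove a pathwise inequality for one finite deterministic set of weights, valid for all horizons, and we construct the limit cycles directly for a differential operator.

Section~\ref{sec:setting} describes the problem and the parameterization. Section~\ref{sec:obstructions} contains the two obstructions. Section~\ref{sec:products} estimates the matrix products, Section~\ref{sec:convergence} proves convergence, and Section~\ref{sec:conclusion} concludes.

\section{Problem setting and sum-of-squares parameterization}
\label{sec:setting}

Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $V=H^1(\Omega)$, $\psi\in V$, $f\in V^*$, and $K:=\{v\in V:v\ge\psi\text{ a.e.}\}$. We seek $u^*\in K$ with
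\begin{equation}\label{eq:VI}
\langle\A(u^*)-f,v-u^*\rangle\ge0\qquad\text{for all }v\in K.
\end{equation}
The following hypothesis, taken from \cite{NeRI}, is in force throughout. It implies that $u^*$ exists and is unique \cite{KS}.

\begin{assumption}\label{ass:op}
The map $\A:V\to V^*$ is $L$-Lipschitz, and $\langle\A(u)-\A(v),u-v\rangle\ge\gamma\|u-v\|_V^2$ for some $\gamma>0$ and all $u,v\in V$.
\end{assumption}

Put $\rho:=\|\A(\psi)-f\|_{V^*}$. Following Falk \cite{Falk}, we measure the quality of $v\in K$ by
\[
\mathcal E(v):=\frac{L^2}{\gamma^2}\|v-u^*\|_V^2+\frac2\gamma\langle\A(u^*)-f,v-u^*\rangle .
\]

\begin{lemma}\label{lem:falk}
Let $u,v\in K$, $r=\A(u)-f$, and $h=u-\psi$. Then
\begin{align}
\|u-u^*\|_V^2&\le\mathcal E(v)+\frac2\gamma\langle r,u-v\rangle,\label{eq:falk}\\
\langle r,h\rangle&\ge\max\Bigl\{-\frac{\rho^2}{4\gamma},\ \frac\gamma2\|h\|_V^2-\frac{\rho^2}{2\gamma}\Bigr\}.\label{eq:coercive}
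\end{align}
\end{lemma}

\begin{proof}
Monotonicity and \eqref{eq:VI} give $\langle r,u-u^*\rangle\ge\gamma\|u-u^*\|_V^2$. Lipschitz continuity gives
\[
\langle r,v-u^*\rangle\le L\|u-u^*\|_V\|v-u^*\|_V+\langle\A(u^*)-f,v-u^*\rangle.
\]
Subtracting and using Young's inequality proves \eqref{eq:falk}. The bound \eqref{eq:coercive} follows from $\langle r,h\rangle\ge\gamma\|h\|_V^2-\rho\|h\|_V$.
\end{proof}

Let $\varphi_\vartheta\in C^1(\overline\Omega;\R^m)$ be the last hidden layer of a network with hidden parameters $\vartheta$. Given fixed weights $z_0,\dots,z_k\in(0,1]$ and trainable output blocks $W_j\in\R^{m\times m}$, define
\begin{equation}\label{eq:ansatz}
u_\theta:=\psi+\sum_{j=0}^kz_j\,|W_j\varphi_\vartheta|^2\in K,\qquad\theta=(\vartheta,W_0,\dots,W_k).
\end{equation}
For symmetric matrices $X$, write $\Gamma_\vartheta X:=\varphi_\vartheta^\top X\varphi_\vartheta$, so that $u_\theta=\psi+\Gamma_\vartheta(\sum_jz_jW_j^\top W_j)$. For a functional $r$, the symmetric matrix $R=\Gamma_\vartheta^*r$ is given by $\xi^\top R\xi=\langle r,(\xi\cdot\varphi_\vartheta)^2\rangle$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

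NeRI moves $\theta$ in the direction $-\nabla_\theta\langle r,u_\theta\rangle$, where the current residual $r=\A(u_\theta)-f$ is not differentiated. For the output blocks, the flow and a step of size $\eta$ are
\begin{equation}\label{eq:update}
\dot W_j=-2z_jW_jR,\qquad W_j\leftarrow W_j(I-2\eta z_jR).
\end{equation}
Thus all blocks are driven by the same matrix, and each weight acts as a step size.

\begin{definition}\label{def:graded}
For $n\in\mathbb N$, the \emph{graded weights of order $n$} are
\[
z_j:=\exp\Bigl(-\frac{j}{4n^2}\Bigr),\qquad j=0,\dots,k,\qquad k:=12n^3 .
\]
\end{definition}

These weights depend neither on the problem nor on the training horizon. Below, $\OP$ and $o_{\mathbb P}$ denote the usual stochastic orders as $m\to\infty$.

\section{Obstructions to convergence}
\label{sec:obstructions}

\subsection{A single square}

We begin with the method of \cite{NeRI}. Let $\Omega=(-\ell,\ell)$, $\psi=0$, and $\A(u)-f=DE(u)$, where
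\begin{equation}\label{eq:robin}
E(u):=\frac\nu2\int_{-\ell}^{\ell}|u'|^2\,dx+\frac12\bigl(u(-\ell)-1\bigr)^2+\frac12\bigl(u(\ell)-1\bigr)^2 .
\end{equation}
For $\nu>0$, this Robin problem satisfies Assumption~\ref{ass:op}, and $u^*\equiv1$. We take $u_\theta=\N_\theta^2$ with
\[
\N_\theta(x)=\frac1{\sqrt m}\sum_{i=1}^ma_i\sigma(w_ix+b_i),\qquad\sigma=\tanh,
\]
and independent standard Gaussian initial parameters. The NeRI flow is the gradient flow of $\theta\mapsto E(\N_\theta^2)$.

\begin{theorem}\label{thm:one}
For every $\delta\in(0,1)$ there exist $\ell,\nu,t_1>0$ such that
\[
\liminf_{m\to\infty}\mathbb P\bigl(\|u_{\theta_t}-u^*\|_{L^\infty}\ge1\text{ for all }t\ge t_1\bigr)\ge1-\delta .
\]
On this event, the $H^1$-error for $t\ge t_1$ has a positive lower bound independent of $m$ and $t$.
\end{theorem}

\begin{proof}
Set $y=(\N_\theta(-\ell),\N_\theta(\ell))$ and $E_\partial(y)=\frac12\sum_{i=1}^2(y_i^2-1)^2$. Suppose that $y_1y_2<0$ and $E<1/2$ at some time $t_1$. Since $E$ is nonincreasing, neither $y_i$ can vanish afterwards. Hence $\N_{\theta_t}$ has a zero for all $t\ge t_1$, and the error equals one at that zero. It remains to show that such a state is reached with high probability.

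Consider first the planar systems
\begin{equation}\label{eq:planar}
\dot y=-\begin{pmatrix}1&-c\\-c&1\end{pmatrix}\nabla E_\partial(y),\qquad0\le c\le1 .
\end{equation}
They are globally solvable because $E_\partial$ is coercive and nonincreasing. The line $y=(-g,g)$ is invariant, and on it $\dot g=-2(1+c)g(g^2-1)$. Choose $\beta>0$ so that a standard Gaussian $g$ satisfies $\beta\le|g|\le1/\beta$ with probability greater than $1-\delta/2$. At a sufficiently large time $\tau$, all the flows \eqref{eq:planar} map $\{(-g,g):\beta\le|g|\le1/\beta\}$ into the open set
\[
\mathcal O:=\{y:y_1y_2<0,\ E_\partial(y)<1/4\}.
\]
By compactness, the same holds for a compact neighborhood $\mathcal U$ of these two segments.

As $m\to\infty$, $y(0)$ converges in law to a centered Gaussian vector. Its covariance tends to $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ as $\ell\to\infty$. Moreover, $D_\theta y\,(D_\theta y)^\top$ at initialization converges in probability to the matrix
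\[
\Theta(x,x')=\mathbb E\bigl[\sigma(wx+b)\sigma(wx'+b)+(1+xx')\sigma'(wx+b)\sigma'(wx'+b)\bigr],\qquad x,x'\in\{-\ell,\ell\}.
\]
Its diagonal entries have a common value $\Theta_0>0$, and its off-diagonal entry is negative for large $\ell$. Fix $\ell$ so large that $\Theta/\Theta_0$ is one of the matrices in \eqref{eq:planar} and $\liminf_m\mathbb P(y(0)\in\mathcal U)>1-\delta/2$. Put $t_1:=\tau/\Theta_0$.

We use the following bounds in $H^1$ from \cite[Lemmas~5.6 and~5.7]{NeRI}: $\N_{\theta_0}$ and $D_\theta\N_{\theta_0}$ are $\OP(1)$, and $D_\theta^2\N_\theta$ is $\OP(m^{-1/2}\log m)$ uniformly on each ball of fixed radius around $\theta_0$. Since $H^1(-\ell,\ell)$ is an algebra, the energy identity gives $|\theta_t-\theta_0|^2\le t_1E(u_{\theta_0})=\OP(1)$ for $t\le t_1$. Consequently, uniformly in $t\le t_1$ and $\nu\le1$,
\[
\dot y=-\Theta\nabla E_\partial(y)+o_{\mathbb P}(1)+\nu\,\OP(1),\qquad E(u_{\theta_t})=E_\partial(y)+\nu\,\OP(1).
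\]
For sufficiently small $\nu$ and all large $m$, Gronwall's inequality yields $y(t_1)\in\mathcal O$ and $E(u_{\theta_{t_1}})<1/2$ with probability at least $1-\delta$. The last assertion follows from $H^1(-\ell,\ell)\hookrightarrow L^\infty$.
\end{proof}

\subsection{Sums of squares with a fixed set of weights}

With several squares, a sign change no longer forces $u_\theta$ to touch the obstacle. For nonsymmetric operators, a second obstruction remains. Let $\Omega=(-\ell,\ell)$, $\psi=0$, and
\begin{equation}\label{eq:cd}
\langle\A_\nu u,v\rangle:=\nu(u,v)_{H^1}+\frac12\int_{-\ell}^\ell(u'v-uv')\,dx .
\end{equation}
This is $-\nu u''+u'+\nu u$ with Robin boundary conditions, and Assumption~\ref{ass:op} holds with $\gamma=\nu$. We use the fixed features $\varphi=(1,x)^\top$, so $\Gamma$ identifies symmetric $2\times2$ matrices with polynomials of degree at most two. Rescaling time and the blocks normalizes the largest weight to one.

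\begin{theorem}\label{thm:cycle}
Let $Z\subset(0,1]$ be finite with $1\in Z$, and let $\delta\in(0,1)$. There exist $\ell,\nu>0$ and $f\in V^*$ such that the solution of \eqref{eq:VI} for \eqref{eq:cd} is $u^*=\Gamma X^*$ with $X^*$ positive definite, and the following holds. For every list of weights whose set of values is $Z$, there is a nonempty open set of initial blocks from which the NeRI flow $u_t$ approaches a nonconstant periodic orbit and satisfies
\[
\|u_t-u^*\|_V\ge(1-\delta)\|u^*\|_V\qquad\text{for all }t\ge0 .
\]
\end{theorem}

\begin{proof}
For $z\in Z$, put $M_z:=\sum_{j:z_j=z}W_j^\top W_j$. With $Q:=2\Gamma^*f$, the flow \eqref{eq:update} becomes
\begin{equation}\label{eq:M}
\dot M_z=z(HM_z+M_zH),\qquad H=Q-2\Gamma^*\A_\nu\Gamma\Bigl(\sum_{z\in Z}zM_z\Bigr).
\end{equation}
This system does not depend on the multiplicities of the weights. We construct an attracting cycle for $\nu=0$ and a suitable $Q$, and then perturb it.

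\emph{Step 1: the rank-one surface.}
Let $\Sigma:=\int_\Omega\varphi\varphi^\top dx=\operatorname{diag}(2\ell,2\ell^3/3)$ and $J:=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Direct computation for $X=\xi\xi^\top$, followed by linearity, gives
\begin{equation}\label{eq:skew}
\langle\A_0\Gamma X,(\zeta\cdot\varphi)^2\rangle=\zeta^\top\Sigma XJ\zeta .
\end{equation}
Let $\e=(\cos\alpha,\sin\alpha)^\top$, $F(\alpha):=\e^\top Q\e$, and
\[
\beta(\alpha):=\e^\top\Sigma\e=\beta_0(1-c\cos2\alpha),\qquad\beta_0=\ell+\frac{\ell^3}3,\qquad c=\frac{\ell^2-3}{\ell^2+3}.
\]
The surface $\{M_1=\mu\e\e^\top,\ \mu>0,\ M_z=0\text{ for }z<1\}$ is invariant, and $\alpha$ is a coordinate modulo $\pi$ on it. By \eqref{eq:skew}, in the basis $(\e,J\e)$,
\[
H=\begin{pmatrix}F&\omega\\\omega&F+\partial_\alpha\omega\end{pmatrix},\qquad\omega:=\mu\beta+\tfrac12F' .
\]
The flow on this surface is therefore
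\begin{equation}\label{eq:surface}
\dot\mu=2\mu F,\qquad\dot\alpha=\omega,
\end{equation}
and the divergence of this vector field equals $\tr H$.

\emph{Step 2: a cycle on the surface.}
All integrals in this step are over $\alpha\in[0,\pi]$. Set
\[
F_1:=\cos2\alpha-c_1-\sin2\alpha,\qquad c_1:=\frac{\int\beta^{-1}\cos2\alpha}{\int\beta^{-1}}=\frac c2+O(c^2),
\]
so that $\int F_1/\beta=0$. Integration by parts and parity give
\begin{align*}
\kappa:=-\int\frac{F_1F_1'}{\beta^2}=-\int\frac{F_1^2\beta'}{\beta^3}
&=\frac{4c}{\beta_0^2}\int\frac{(\cos2\alpha-c_1)\sin^22\alpha}{(1-c\cos2\alpha)^3}\\
&=\frac{4c}{\beta_0^2}\Bigl(\frac{3\pi c}8-\frac{\pi c}4+O(c^2)\Bigr).
\end{align*}
Thus $\kappa>0$ and $c_1<c$ for small $c>0$. Choose $Q$ so that $F=\varepsilon F_1-\varepsilon^2a$, where $2a\int\beta^{-1}=\kappa$. For $\mu$ near one and small $\varepsilon$, we have $\omega>0$ and
\[
\frac{d\mu}{d\alpha}=\frac{2F}\beta-\frac{FF'}{\mu\beta^2}+O(\varepsilon^3).
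\]
The return map of \eqref{eq:surface} is smooth in $(\mu,\varepsilon)$ and satisfies
\[
\Pi(\mu)=\mu+\varepsilon^2\kappa\,(\mu^{-1}-1)+O(\varepsilon^3).
\]
The implicit function theorem, applied to $(\Pi(\mu)-\mu)/\varepsilon^2$, gives a fixed point $\mu_\varepsilon=1+O(\varepsilon)$. By Liouville's formula, the multiplier of the corresponding cycle is
\[
p:=\Pi'(\mu_\varepsilon)=\exp\oint\tr H\,dt=1-\varepsilon^2\kappa+O(\varepsilon^3),
\]
which lies in $(0,1)$ for small $\varepsilon>0$.

\emph{Step 3: transverse stability.}
Since $\frac d{dt}\det M_1=2\tr H\det M_1$, the remaining multiplier in the $M_1$-component is $p^2$. For $z<1$, the linearized equation for $M_z$ decouples. Its multipliers are the pairwise products of the eigenvalues of the monodromy matrix $U_z$ of $\dot\zeta=zH\zeta$, and $\det U_z=p^z$.

For $c=\varepsilon=0$ and $\mu=1$, this equation reads in the moving basis $(\e,J\e)$
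\[
\dot\zeta_1=(z+1)\beta_0\zeta_2,\qquad\dot\zeta_2=(z-1)\beta_0\zeta_1 .
\]
The period is $\pi/\beta_0$, and the basis changes sign over one period. Hence $U_z$ has the nonreal eigenvalues $-\exp(\pm i\pi\sqrt{1-z^2})$. Since $Z$ is finite, the eigenvalues remain nonreal if we fix first a small $c>0$ and then a small $\varepsilon>0$. They are then complex conjugates, so their pairwise products have modulus $p^z<1$.

Thus all nontrivial multipliers of the cycle in \eqref{eq:M} lie inside the unit circle. With $Q$ fixed, the cycle persists and is orbitally asymptotically stable for small $\nu>0$ \cite{Chicone}. Trajectories starting in a small neighborhood of it satisfy $\|u_t\|_V\le C$ for all $t\ge0$, with $C$ independent of $\nu$. The rank-one surface is invariant for every $\nu$, so by local uniqueness it contains the perturbed cycle. The preimage of the neighborhood under $(W_j)\mapsto(M_z)$ is therefore open and nonempty.

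\emph{Step 4: the exact solution.}
By coercivity, there is a unique symmetric $X_\nu$ with $2\Gamma^*\A_\nu\Gamma X_\nu=Q$. Set $f:=\A_\nu\Gamma X_\nu$. Testing with $X_\nu$ shows that $\nu X_\nu$ is bounded. Multiplying the equation by $\nu$ shows that its limit points as $\nu\to0$ lie in the kernel of $\Gamma^*\A_0\Gamma$. This is a nonzero skew operator in dimension three, so by \eqref{eq:skew} its kernel is spanned by $\Sigma^{-1}$. Testing with $\Sigma^{-1}$ gives
\[
2\bigl(\Gamma(\nu X_\nu),\Gamma\Sigma^{-1}\bigr)_{H^1}=\tr(Q\Sigma^{-1})=\frac{2\varepsilon(c-c_1)}{\beta_0(1-c^2)}+O(\varepsilon^2)>0,
\]
provided $\varepsilon$ was chosen small enough. Hence $\nu X_\nu$ converges to a positive multiple of $\Sigma^{-1}$. For small $\nu$, the matrix $X^*:=X_\nu$ is positive definite, $u^*=\Gamma X^*$ solves \eqref{eq:VI}, and $\|u^*\|_V\ge C/\delta$. This proves the theorem.
\end{proof}

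For $Z=\{1\}$, a single problem defeats unweighted sums of arbitrarily many squares. In general, the set of weights has to be refined as higher accuracy or harder problems are considered.

\section{Growth of matrix products at graded step sizes}
\label{sec:products}

On the cycle above, the time integral of $H$ has a growing positive eigenvalue, yet no block grows. We show that graded weights exclude this behavior. Let $H_1,\dots,H_N$ be arbitrary real symmetric matrices, and set
\[
U(z):=(I+zH_1)\cdots(I+zH_N),\qquad\lambda:=\lambda_{\max}\Bigl(\sum_lH_l\Bigr),\qquad s_2:=\sum_l\|H_l\|^2 .
\]

\begin{lemma}\label{lem:growth}
Let $s,\Lambda>0$. If $\sum_l\|H_l\|\le s$ and $\|U(x)\|\le e^\Lambda$ for all $x\in[0,1]$, then
\[
\lambda\le4\sqrt{s\Lambda/\pi}+s_2 .
\]
\end{lemma}

\begin{proof}
Since $\lambda\le s$, we may assume $\Lambda<s$. Put $\delta:=\sqrt{\Lambda/(\pi s)}<1$. Let $v$ be a unit eigenvector of $\sum_lH_l$ for $\lambda$, and set $F(z):=v^\top U(z)v$. Then $F(0)=1$ and $F'(0)=\lambda$. For $z=x+iy$ with $x\ge0$, the spectral theorem gives $\|I+zH_l\|^2\le1+2x\|H_l\|+|z|^2\|H_l\|^2$. Therefore
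\begin{equation}\label{eq:type}
\log|F(z)|\le sx+\tfrac12s_2|z|^2 .
\end{equation}
On the slit half-disk $D:=\{|z|<1,\ x>0\}\setminus[\delta,1)$, define with principal branches
\[
h_1(z):=\frac2\pi\operatorname{Re}\arcsin\frac z\delta,\qquad h_2(z):=\operatorname{Re}\bigl(z\sqrt{\delta^2-z^2}\bigr).
\]
Both are harmonic in $D$ and continuous on $\overline D$. We have $h_1\ge0$, with $h_1=1$ on the slit. If $\sqrt{\delta^2-z^2}=p-iq$, then $p>0$ and $pq=xy$, so
\[
h_2=xp+yq\ge2x|y| .
\]
Consider the harmonic function
\[
h:=\Lambda h_1+s\,(x^3-3xy^2+2h_2)+\tfrac12s_2\,(2x+y^2-x^2).
\]
On the slit, $h\ge\Lambda$. On the imaginary axis, $h\ge\frac12s_2|z|^2$. On the unit half-circle,
\[
x^3-3xy^2+2h_2\ge x-4xy^2+4x|y|\ge x,\qquad2x+y^2-x^2\ge|z|^2 .
\]
By \eqref{eq:type} and the hypothesis, $\log|F|\le h$ on $\partial D$. The maximum principle for subharmonic functions extends this inequality to $D$. Dividing by $x$ and letting $x\downarrow0$ along the real axis yields
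\[
\lambda\le\frac{2\Lambda}{\pi\delta}+2s\delta+s_2=4\sqrt{s\Lambda/\pi}+s_2 .\qedhere
\]
\end{proof}

The network controls $U$ only at finitely many points, whereas the degree of $U$ is unbounded. The next lemma handles this by selecting, for each horizon, an interval that the weights resolve.

\begin{lemma}\label{lem:graded}
Let $z_0,\dots,z_k$ be the graded weights of order $n$. Let $s,B\ge1$ satisfy $\sum_l\|H_l\|\le s$ and $\max_j\|U(z_j)\|\le B$. Then
\begin{equation}\label{eq:graded}
\lambda\le4s\sqrt{\Bigl(\frac1s+\frac1n\Bigr)\log(5Bs)}+s_2 .
\end{equation}
The same holds with $s_2=0$ for a continuous symmetric path $H_t$, $0\le t\le T$, if sums are replaced by integrals and $U(z)=U_T(z)$, where $\dot U_t=zU_tH_t$ and $U_0=I$.
\end{lemma}

\begin{proof}
If $s>e^{n-1}$, then $\log(5Bs)>n$, and \eqref{eq:graded} follows from $\lambda\le s$. Otherwise, set $a:=\min\{1,n/(es)\}\ge e^{-n}$ and
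\[
\mathcal Z:=\{0,z_0,\dots,z_k\}\cap[0,a].
\]
Every $x\in[0,a]$ lies within $a/(4n^2)$ of $\mathcal Z$. Indeed, if $x\ge z_k$, the largest weight $z_j\le x$ satisfies $x-z_j\le x/(4n^2)$. If $x<z_k$, then $x<e^{-3n}\le a/(4n^2)$.

The coefficient of $z^i$ in $U$ has norm at most $s^i/i!$. Let $P$ be the Taylor polynomial of $U$ of degree $n-1$. Since $as\le n/e$,
\[
\max_{[0,a]}\|U-P\|\le\sum_{i\ge n}\frac{(n/e)^i}{i!}\le e^{-n}\sum_{i\ge0}\frac{n^i}{i!}=1 .
\]
In particular, $\|P\|\le B+1$ on $\mathcal Z$. Markov's inequality for polynomials \cite{BE}, applied to $v^\top Pw$ for unit vectors $v,w$, states that $\max_{[0,a]}\|P'\|\le(2n^2/a)\max_{[0,a]}\|P\|$. Hence
\[
\max_{[0,a]}\|P\|\le B+1+\tfrac12\max_{[0,a]}\|P\|,\qquad\text{and so}\qquad\max_{[0,a]}\|U\|\le2B+3\le5B .
\]
Lemma~\ref{lem:growth}, applied to the matrices $aH_l$, gives $a\lambda\le4\sqrt{as\log(5B)/\pi}+a^2s_2$. Since $a\le1$, $1/a\le e(1+s/n)$, and $e<\pi$, this implies \eqref{eq:graded}.

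For a continuous path, take $H_l$ to be the integrals of $H_t$ over the cells of a uniform partition. As the mesh tends to zero, $s_2\to0$ and the products converge to $U_T(z_j)$ for each $j$.
\end{proof}

\section{Global convergence and error analysis}
\label{sec:convergence}

\subsection{An architecture-independent error estimate}

We first let the output blocks follow the flow \eqref{eq:update}, while the hidden parameters follow any path $\vartheta_t$ for which $\Gamma_t:=\Gamma_{\vartheta_t}$ is continuous. They may be frozen, trained by NeRI, or trained by another rule. Write $u_t=u_{\theta_t}$.

\begin{theorem}\label{thm:flow}
Suppose Assumption~\ref{ass:op} holds and the weights are graded of order $n$. Let the initial blocks be invertible, and let $\overline S,\chi,C_\varphi\ge1$ satisfy
\[
\sum_j\|W_j(0)\|_F^2\le\overline S,\qquad\max_j\|W_j(0)^{-1}\|\le\chi,\qquad\|(\xi\cdot\varphi_{\vartheta_t})^2\|_V\le C_\varphi|\xi|^2
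\]
for all $\xi\in\R^m$ and $t\in[0,T]$, where $T\ge1$. Then the blocks remain bounded on $[0,T]$, and for every positive semidefinite $X$,
\begin{equation}\label{eq:main}
\begin{aligned}
\frac1T\int_0^T\|u_t-u^*\|_V^2\,dt\le{}&\frac1T\int_0^T\mathcal E(\psi+\Gamma_tX)\,dt+\frac{\overline S}{2\gamma T}\\
&+C\,(\tr X)\sqrt{\Bigl(\frac1T+\frac1n\Bigr)\log(2\chi T)} .
\end{aligned}
\end{equation}
The constant $C$ depends only on $\gamma$, $L$, $\rho$, $C_\varphi$, and $\overline S$.
\end{theorem}

\begin{proof}
Set $r_t=\A(u_t)-f$, $h_t=u_t-\psi$, $H_t=-2\Gamma_t^*r_t$, and $S_t=\sum_j\|W_j(t)\|_F^2$. As in \cite{BB}, homogeneity in the output parameters yields an identity for their norm:
\begin{equation}\label{eq:S}
\dot S_t=-4\langle r_t,h_t\rangle .
\end{equation}
Together with \eqref{eq:coercive}, this excludes blow-up and gives
\[
S_T+2\gamma\int_0^T\|h_t\|_V^2\,dt\le C_0T,\qquad C_0:=\overline S+\frac{2\rho^2}\gamma .
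\]
Since $\|H_t\|\le2C_\varphi(\rho+L\|h_t\|_V)$, the Cauchy--Schwarz inequality implies
\[
\int_0^T\|H_t\|\,dt\le C_1T,\qquad C_1:=1+2C_\varphi\bigl(\rho+L\sqrt{C_0/(2\gamma)}\bigr).
\]
By \eqref{eq:update}, $W_j(T)=W_j(0)U_T(z_j)$, so $\|U_T(z_j)\|\le\chi\sqrt{C_0T}$. Lemma~\ref{lem:graded} holds for every path, and in particular for the one generated by the flow. With $s=C_1T$ and $B=\chi\sqrt{C_0T}$, it gives
\begin{equation}\label{eq:top}
\lambda_{\max}\Bigl(\int_0^TH_t\,dt\Bigr)\le C_2T\sqrt{\Bigl(\frac1T+\frac1n\Bigr)\log(2\chi T)},
\end{equation}
where $C_2$ depends only on $C_0$ and $C_1$. For $v_t:=\psi+\Gamma_tX\in K$, identity \eqref{eq:S} yields
\[
\int_0^T\langle r_t,u_t-v_t\rangle\,dt=\frac{S_0-S_T}4+\frac12\tr\Bigl(X\int_0^TH_t\,dt\Bigr)
\le\frac{\overline S}4+\frac{\tr X}2\,\lambda_{\max}\Bigl(\int_0^TH_t\,dt\Bigr).
\]
Integrating \eqref{eq:falk} and inserting \eqref{eq:top} proves \eqref{eq:main}.
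\end{proof}

The first term in \eqref{eq:main} is Falk's approximation error. The remaining terms are the optimization error. For bounded $\tr X$, they are small whenever $\log(2\chi T)\ll\min\{T,n\}$, which includes horizons as long as $e^{o(n)}$. The time average of $u_t$ is feasible and satisfies the same bound by convexity. The proof uses only that $\psi+\Gamma_tX\in K$ for positive semidefinite $X$. It therefore also covers $V=H_0^1(\Omega)$ with $\psi\in V$ and features that vanish on $\partial\Omega$.

\subsection{Two-layer networks with stochastic steps}

We now treat the fully discrete algorithm, with all parameters trained by NeRI. Let
\[
\varphi_\vartheta(x)=\frac1{\sqrt m}\bigl(\sigma(w_i\cdot x+b_i)\bigr)_{i=1}^m,\qquad\vartheta=(w_i,b_i)_{i=1}^m .
\]
Equip $Y:=C^1(\overline\Omega)$ with the submultiplicative norm $\|v\|_\infty+\|\nabla v\|_\infty$. Write $u_l=u_{\theta_l}$, $h_l=u_l-\psi$, and $r_l=\A(u_l)-f$. Given an estimate $\widehat r_l\in Y^*$ of $r_l$, the update is
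\begin{equation}\label{eq:sgd}
\theta_{l+1}=\theta_l-\eta\,\nabla_\theta\langle\widehat r_l,u_\theta-\psi\rangle\big|_{\theta=\theta_l}.
\end{equation}

\begin{assumption}\label{ass:net}
The activation $\sigma\in C_b^2(\R)$ is nonconstant. Initially, the pairs $(w_i,b_i)$ are independent samples of a fixed sub-Gaussian law $\mu$ with full support, and $W_j=((k+1)m)^{-1/2}I$. Conditionally on the history $\mathcal F_l$ before step $l$, the estimate $\widehat r_l$ is unbiased for $r_l$. For a constant $C_r$,
\[
\|\widehat r_l\|_{Y^*}\le C_r(1+\|h_l\|_Y),\qquad\mathbb E\bigl[\|\widehat r_l\|_{Y^*}\mid\mathcal F_l\bigr]\le C_r(1+\|h_l\|_V).
\]
\end{assumption}

The exact residual always satisfies the conditions on $\widehat r_l$. So does uniform Monte Carlo quadrature of a second-order weak form, even with one interior and one boundary point, provided the data are bounded, $\psi\in W^{1,\infty}(\Omega)$, and the coefficients grow at most linearly in $(u,\nabla u)$ in $\Omega$ and in $u$ on $\partial\Omega$. Let $\mathcal G\subset Y$ be the space of functions
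\begin{equation}\label{eq:G}
g(x)=\int a(w,b)\,\sigma(w\cdot x+b)\,d\mu(w,b),\qquad a\text{ bounded and measurable}.
\end{equation}

\begin{theorem}\label{thm:sgd}
Suppose Assumptions~\ref{ass:op} and~\ref{ass:net} hold. Let the order $n$ of the graded weights, the horizon $T$, and the number of steps $N$ depend on $m$ so that
\[
\frac{\min\{T,n\}}{\log m}\to\infty,\qquad T\le m^{1/7},\qquad n\le m,\qquad N\ge T^5,
\]
and take $\eta=T/N$. Then, for every $g\in\mathcal G$,
\begin{equation}\label{eq:sgd-rate}
\frac1N\sum_{l=0}^{N-1}\|u_l-u^*\|_{H^1}^2\le\mathcal E(\psi+g^2)+\OP(\Delta_m),\qquad\Delta_m:=\sqrt{\Bigl(\frac1T+\frac1n\Bigr)\log m}.
\end{equation}
Moreover, $\inf_{g\in\mathcal G}\mathcal E(\psi+g^2)=0$. Consequently,
\[
\frac1N\sum_{l=0}^{N-1}\|u_l-u^*\|_{H^1}^2\longrightarrow0\qquad\text{in probability as }m\to\infty .
\]
\end{theorem}

\begin{proof}
Below, $C$ is deterministic and independent of $m$, and $\varepsilon_m:=\sqrt{(\log m)/m}$.

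\emph{Step 1: the features.}
With probability tending to one, the initial weights satisfy $m^{-1}\sum_i|w_i|^2\le C$ and $\max_i|w_i|\le C\sqrt{\log m}$. In Steps~1--3 we condition on such an initialization. For $|\vartheta-\vartheta_0|\le1$, the Cauchy--Schwarz inequality over the neurons gives
\begin{equation}\label{eq:features}
\|\xi\cdot\varphi_\vartheta\|_Y\le C|\xi|,\qquad\|D_\vartheta(\xi\cdot\varphi_\vartheta)[\zeta]\|_Y\le C\varepsilon_m|\xi||\zeta| .
\end{equation}
By diagonalization, $\|\Gamma_\vartheta X\|_Y\le C\tr X$ and $\|D_\vartheta\Gamma_\vartheta X\|\le C\varepsilon_m\tr X$ for positive semidefinite $X$. Also, $\|\Gamma_\vartheta^*\widehat r\|\le C\|\widehat r\|_{Y^*}$.

\emph{Step 2: a stopping argument.}
Let $S_l=\sum_j\|W_j(l)\|_F^2$, so that $S_0=1$, and let $H_l=-2\eta\Gamma_{\vartheta_l}^*\widehat r_l$. Let $\tau$ be the first index with
\[
S_\tau>(1+\rho^2/\gamma)T\qquad\text{or}\qquad|\vartheta_\tau-\vartheta_0|>1,
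\]
and put $N'=\min\{\tau,N\}$. For $l<N'$, Step~1 and Assumption~\ref{ass:net} give
\[
\|h_l\|_Y+\|\widehat r_l\|_{Y^*}\le CT,\qquad\|H_l\|\le C\eta T,\qquad|\vartheta_{l+1}-\vartheta_l|\le C\eta\varepsilon_mT^2 .
\]
Hence $|\vartheta_{N'}-\vartheta_0|\le C\varepsilon_mT^3\to0$. From $W_j(l+1)=W_j(l)(I+z_jH_l)$ we obtain
\[
S_{l+1}\le S_l-4\eta\langle\widehat r_l,h_l\rangle+\|H_l\|^2S_l .
\]
Since $\eta\le T^{-4}$, the last terms sum to at most $CN\eta^2T^3=C\eta T^4\le C$. Thus
\begin{equation}\label{eq:Sdisc}
S_{N'}+4\eta\sum_{l<N'}\langle\widehat r_l,h_l\rangle\le C,\qquad\sum_{l<N'}\|H_l\|^2\le C .
\end{equation}
The stopped martingale $\mathcal M:=\eta\sum_{l<N'}\langle\widehat r_l-r_l,h_l\rangle$ has increments bounded by $C\eta T^2$. Therefore $\mathbb E\mathcal M=0$ and $\mathbb E\mathcal M^2\le C\eta T^5\le CT$. By \eqref{eq:coercive} and \eqref{eq:Sdisc},
\[
S_{N'}\le C+\rho^2T/\gamma+4|\mathcal M| .
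\]
Since $T\to\infty$, it follows that $\mathbb P(\tau>N)\to1$.

\emph{Step 3: the accumulated residual.}
Taking expectations in \eqref{eq:Sdisc} and using \eqref{eq:coercive} gives $\eta\,\mathbb E\sum_{l<N'}\|h_l\|_V^2\le CT$. The last bound in Assumption~\ref{ass:net} then yields $\mathbb E\sum_{l<N'}\|H_l\|\le CT$. On $\{\tau>N\}$, the products $U(z)=(I+zH_0)\cdots(I+zH_{N-1})$ satisfy
\[
\|U(z_j)\|^2\le(k+1)m\,S_N\le Cm^5 .
\]
We apply Lemma~\ref{lem:graded} pathwise with $s=T+\sum_{l<N}\|H_l\|$, which is at least $T$ and is $\OP(T)$. This gives
\begin{equation}\label{eq:topdisc}
\lambda_{\max}\Bigl(\sum_{l<N}H_l\Bigr)\le\OP(T\Delta_m).
\end{equation}

\emph{Step 4: comparison.}
For $g$ as in \eqref{eq:G}, set $\xi_i:=m^{-1/2}a(w_i(0),b_i(0))$, $g_l:=\xi\cdot\varphi_{\vartheta_l}$, and $v_l:=\psi+g_l^2\in K$. Then $|\xi|\le\|a\|_\infty$. The function $g_0$ is an average of independent $H^1$-valued variables with mean $g$ and finite second moment, so $\|g_0-g\|_V=\OP(m^{-1/2})$. For $l<N'$, \eqref{eq:features} gives $\|g_l-g_0\|_Y\le C\varepsilon_m$ and $\|g_l+g\|_Y\le C$. Since $\|g_l^2-g^2\|_V\le C\|g_l+g\|_Y\|g_l-g\|_V$,
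\[
\max_{l<N'}\mathcal E(v_l)\le\mathcal E(\psi+g^2)+\OP(\varepsilon_m).
\]
The stopped martingale $\mathcal M':=\eta\sum_{l<N'}\langle\widehat r_l-r_l,g_l^2\rangle$ has conditional second moment at most $CN\eta^2T^2\le C$. On $\{\tau>N\}$, \eqref{eq:Sdisc} and \eqref{eq:topdisc} now imply
\[
\eta\sum_{l<N}\langle r_l,u_l-v_l\rangle=\eta\sum_{l<N}\langle\widehat r_l,h_l\rangle+\frac12\xi^\top\Bigl(\sum_{l<N}H_l\Bigr)\xi-\mathcal M+\mathcal M'\le\OP(T\Delta_m).
\]
Averaging \eqref{eq:falk} and using $\varepsilon_m\le\Delta_m$ proves \eqref{eq:sgd-rate}.

\emph{Step 5: density.}
Extend $u^*-\psi$ to $H^1(\R^d)$, take the positive part, mollify, and add a small positive constant. This approximates $u^*-\psi$ in $H^1(\Omega)$ by a positive function $q\in C^\infty(\R^d)$. For a bounded, nonconstant $C^1$ activation, finite sums $\sum_ic_i\sigma(w_i\cdot x+b_i)$ approximate any $C^1$ function, together with its gradient, uniformly on compact sets \cite[Theorem~3]{Hornik}. We apply this to $\sqrt q$. Since $\mu$ has full support, each neuron is the limit in $Y$ of its $\mu$-averages over small balls, and these averages belong to $\mathcal G$. Hence $\sqrt q$ lies in the closure of $\mathcal G$ in $Y$. It follows that $\inf_{g\in\mathcal G}\|\psi+g^2-u^*\|_V=0$, and so $\inf_{g\in\mathcal G}\mathcal E(\psi+g^2)=0$. Since $\Delta_m\to0$, the last assertion follows from \eqref{eq:sgd-rate}.
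\end{proof}

For example, $T=n=\lceil\log^2m\rceil$ is admissible and requires $O(m\log^6m)$ squares. If $u^*-\psi=g^2$ for some $g\in\mathcal G$, the choice $T=n=\lfloor m^{1/7}\rfloor$ gives an algebraic rate whose exponent is independent of $d$.

This convergence is not described by a frozen tangent kernel. At initialization, $\|\Gamma_{\vartheta_0}^*r\|_F\le C\|r\|_{V^*}$ on the event of Step~1. Hence $|\nabla_\theta\langle r,u_{\theta_0}\rangle|^2\le C\varepsilon_m^2\|r\|_{V^*}^2$, and the linearized model moves by $o(1)$ over the whole horizon. The hidden features change little, but the output blocks have to grow nonlinearly to reach the solution.

\section{Conclusion}
\label{sec:conclusion}

The convergence of hard-constrained NeRI depends on how nonnegativity is parameterized. A single square can be trapped by a sign change at arbitrarily large width, and a fixed set of weights can sustain oscillations when the operator is nonsymmetric. With graded weights, the unmodified NeRI update solves every Lipschitz, strongly monotone obstacle problem \eqref{eq:VI} to arbitrary accuracy on average, including with finite steps and sampled residuals.

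The guarantees concern averages over the iterations, and we do not prove convergence of the last iterate. The exponents in Definition~\ref{def:graded} and Theorem~\ref{thm:sgd} have not been optimized, and the output layer is much larger than that of a single square. Theorem~\ref{thm:cycle} uses fixed affine features, so it leaves open whether equal weights suffice for particular universal feature families. Adaptive optimizers and bilateral constraints also require further work.

\begin{thebibliography}{99}

\bibitem{AHKLS} A.~Alphonse, M.~Hinterm\"uller, A.~Kister, C.~H.~Lun, and C.~Sirotenko. A neural network approach to learning solutions of a class of elliptic variational inequalities. Preprint, 2024.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{BB} D.~Brandfonbrener and J.~Bruna. Geometric insights into the convergence of nonlinear TD learning. ICLR, 2020. arXiv:1905.12185.

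\bibitem{BM} S.~Burer and R.~D.~C.~Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. \emph{Math. Program.} 95:329--357, 2003.

\bibitem{Chicone} C.~Chicone. \emph{Ordinary Differential Equations with Applications}, 2nd edition. Springer, 2006.

\bibitem{CJS} S.~N.~Cohen, D.~Jiang, and J.~Sirignano. Neural Q-learning for solving PDEs. \emph{J. Mach. Learn. Res.} 24, 2023. arXiv:2203.17128.

\bibitem{Dam} D.~Damircheli. Certified neural approximations for parabolic obstacle problems. arXiv:2610.24202, 2026.

\bibitem{Falk} R.~S.~Falk. Error estimates for the approximation of a class of variational inequalities. \emph{Math. Comp.} 28:963--971, 1974.

\bibitem{Garber} D.~Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559, 2023.

\bibitem{CNP} M.~Hinterm\"uller and J.~Ning. Constrained neural parameterization for optimization in function spaces. arXiv:2606.00855, 2026.

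\bibitem{NeRI} M.~Hinterm\"uller and J.~Ning. NeRI: Neural residual iteration for elliptic operator equations and variational inequalities. arXiv:2611.18992, 2026.

\bibitem{Hornik} K.~Hornik. Approximation capabilities of multilayer feedforward networks. \emph{Neural Networks} 4:251--257, 1991.

\bibitem{KS} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. SIAM, 2000.

\bibitem{MYF} N.~Majlesinasab, F.~Yousefian, and M.~J.~Feizollahi. A first-order method for monotone stochastic variational inequalities on semidefinite matrix spaces. arXiv:1809.09155, 2018.

\bibitem{MBR} U.~Marteau-Ferey, F.~Bach, and A.~Rudi. Non-parametric models for non-negative functions. NeurIPS, 2020.

\bibitem{MPV} J.-C.~Mourrat and L.~Pillaud-Vivien. Oscillating solutions to the mean-field Langevin descent-ascent flow. arXiv:2604.11134, 2026.

\bibitem{SKI} H.~Settai, T.~Kozuno, and S.~Ito. On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014, 2026.

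\bibitem{SBT} D.~Sutter, M.~Berta, and M.~Tomamichel. Multivariate trace inequalities. \emph{Comm. Math. Phys.} 352:37--58, 2017.

\bibitem{TVR} J.~N.~Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42:674--690, 1997.

\bibitem{ZHH} X.~E.~Zhao, W.~Hao, and B.~Hu. Two neural-network-based methods for solving elliptic obstacle problems. \emph{Chaos Solitons Fractals} 161, 2022.

\bibitem{OjaLower} \emph{Linear regret for Oja's algorithm under oblivious rank-one rewards}. arXiv:2612.14446, 2026.

\bibitem{OjaRandom} \emph{Nearly optimal online PCA with linear memory}. arXiv:2612.21107, 2026.

\end{thebibliography}

\end{document}
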